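# A Short Proof of Finite Termination for the Relaxed Cutting Plane Method with Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Fang, and Lin proved that their relaxed cutting plane scheme for linear semi-infinite programming stops after finitely many iterations under five assumptions. This paper gives a three-sentence proof that needs only the first of them, boundedness. The proof shortens the classical cutting plane argument by applying it to the constraint residuals instead of the iterates. For the variant that drops constraints, a short proof and an iteration bound are obtained from the last three assumptions, which keep the positive multipliers, the reduced costs of the zero variables, and the basis determinants away from zero. Throughout, the linear subproblems are assumed to be solvable.

**Key Words:** Linear semi-infinite programming, cutting plane method, finite termination.

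## 1 Introduction

Let $T$ be a compact metric space, let $f_1,\dots,f_n,g$ be continuous real functions on $T$, and write $\mathbf a(t)=(f_1(t),\dots,f_n(t))^T$. The problem under study is

$$(LSIP)\qquad \min\ \mathbf c^T\mathbf x\quad\text{s.t.}\quad \mathbf a(t)^T\mathbf x\ge g(t),\ \ \forall t\in T,\qquad \mathbf x\ge 0 .$$

A cutting plane method replaces $T$ by a finite subset $T_k$. Call the resulting linear program $(LP_k)$. From an optimal solution $\mathbf x^k$ of $(LP_k)$, one forms the residual

$$\phi_k(t)=\mathbf a(t)^T\mathbf x^k-g(t) \tag{1}$$

and adds a constraint at which $\phi_k$ is negative. A survey of such methods is given in Ref. 1.

The relaxed scheme of Wu, Fang, and Lin (Ref. 2) accepts any constraint violated by more than a fixed $\delta>0$. Their main result, Theorem 2.3 of Ref. 2, states that the scheme terminates under five assumptions (A1)–(A5), which are recalled in Section 2. Its proof goes through a dual simplex step, an identity for the increase of the optimal value, and a perturbation analysis along a subsequence.

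Shorter arguments are known for closely related methods. They rest on an observation going back to Cheney and Goldstein (Ref. 3) and Kelley (Ref. 4): a cut violated by one iterate is satisfied by all later ones. Two ways of finishing are in use.

- One extracts a convergent subsequence of iterates and passes to the limit in the constraints by joint or uniform continuity. See Ref. 5, or Lemma 2 of Ref. 6.
- Mutapcic and Boyd (Ref. 7, Section 5.2) use a Lipschitz constant to separate the iterates in $R^n$. They then surround the iterates by disjoint balls and compare volumes. This is the simplest earlier proof known to us.

Either argument can be adapted to show that (A1) suffices, so neither that fact nor the underlying observation is claimed as new. Our simplification is to measure distances between residuals. In the supremum norm, the observation already says that the residuals are more than $\delta$ apart. The Lipschitz estimate, the volume comparison, and the passage to the limit in the constraints then become unnecessary. The gain over Ref. 2 is large. The gain over Refs. 3–7 is modest, being a shorter form of the same idea.

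Section 2 proves the main theorem from (A1) alone and shows that (A5) alone is also sufficient. Section 3 gives two examples that mark the limits of the argument. Section 4 treats the algorithm that drops constraints, under (A3)–(A5), and Section 5 concludes.

## 2 Relaxed Approach

For a fixed $\delta>0$, the scheme of Ref. 2 runs as follows.

**Step 1:** Start with $k=1$ and $T_1=\{t_1\}$, where $t_1\in T$ is arbitrary.

**Step 2:** Compute an optimal solution $\mathbf x^k$ of $(LP_k)$ and its residual $\phi_k$.

**Step 3:** If $\phi_k\ge-\delta$ on $T$, return $\mathbf x^k$. If not, pick any $t_{k+1}$ with $\phi_k(t_{k+1})<-\delta$ and put $T_{k+1}=T_k\cup\{t_{k+1}\}$.

**Step 4:** Increase $k$ by one and repeat from Step 2.

As in Ref. 2, every $(LP_k)$ that occurs is taken to be solvable. An infeasible one would end the run by showing that $(LSIP)$ is infeasible. We write $\|\cdot\|_\infty$ for the supremum norm on $T$. The first assumption of Ref. 2 is:

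(A1) The feasible domain of $(LP_k)$ is bounded.

The feasible domains are nested, so (A1) makes the iterates bounded. The following result therefore contains Theorem 2.3 of Ref. 2.

**Theorem 2.1:** Let $\delta>0$. If the iterates $\mathbf x^k$ are bounded, in particular if (A1) holds, then the relaxed scheme stops after finitely many iterations.

**Proof:** For $k<l$, we have $\phi_k(t_{k+1})<-\delta$ and $\phi_l(t_{k+1})\ge0$, so

$$\|\phi_l-\phi_k\|_\infty>\delta. \tag{2}$$

By (1), the residuals are bounded and lie in the finite-dimensional space spanned by $f_1,\dots,f_n,g$. An infinite run would thus have a convergent subsequence of residuals, by the Bolzano–Weierstrass theorem, and (2) forbids this. □

The proof uses neither duality nor the optimality of $\mathbf x^k$. It applies equally to bounded functions on an arbitrary set $T$.

Inequality (2) also gives an iteration count of the same order as that of Ref. 7, with rounding in place of volumes.

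**Theorem 2.2:** Let $\Lambda=\max_{t\in T}\sum_{j}|f_j(t)|$. If $x^k_j\le R$ for all $j$ and $k$, then the relaxed scheme performs at most $(\lfloor\Lambda R/\delta\rfloor+1)^n$ iterations.

**Proof:** Label $\mathbf x^k$ by the integer vector $(\lfloor\Lambda x_j^k/\delta\rfloor)_{j=1}^n$, whose entries lie between $0$ and $\lfloor\Lambda R/\delta\rfloor$. Two iterates with the same label would satisfy

$$\|\phi_l-\phi_k\|_\infty\le\Lambda\max_j|x^l_j-x^k_j|<\delta,$$

contrary to (2). Hence the labels are distinct. □

We now turn to the four unused assumptions, which involve the dual program

$$(DLP_k)\qquad \max\ \sum_{t\in T_k}g(t)\mu(t)\quad\text{s.t.}\quad\sum_{t\in T_k}\mu(t)\,\mathbf a(t)\le\mathbf c,\qquad\mu\ge0 .$$

Let $\mu_k$ be an optimal solution of $(DLP_k)$, and put

$$B_k=\{j\mid x_j^k>0\},\qquad E_k=\{t\in T_k\mid\mu_k(t)>0\},\qquad \mathbf r^k=\mathbf c-\sum_{t\in E_k}\mu_k(t)\,\mathbf a(t).$$

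The reduced cost $r^k_j$ is written $-\phi^k_j$ in Ref. 2. Complementary slackness gives

$$\phi_k(t)=0\ \text{ for } t\in E_k,\qquad r^k_j=0\ \text{ for } j\in B_k. \tag{3}$$

With a constant $\bar\delta>0$ independent of $k$, the assumptions read:

(A2) $(DLP_k)$ is nondegenerate.

(A3) $\mu_k(t)\ge\bar\delta$ for all $t\in E_k$.

(A4) $r_j^k>\bar\delta$ for all $j\notin B_k$.

(A5) For some $I_k\subset E_k$ with $|I_k|=|B_k|$, the matrix $D_k=(f_j(t))_{t\in I_k,\,j\in B_k}$ satisfies $|\det D_k|>\bar\delta$.

Decreasing $\bar\delta$ preserves these conditions, so we take $\bar\delta<1$. An empty determinant equals $1$.

Under (A5), let $A_k$ be the $n\times n$ matrix whose rows are $\mathbf a(t)^T$, $t\in I_k$, and the unit vectors $\mathbf e_j^T$, $j\notin B_k$. Set

$$L=\max\{1,\ \max_{t\in T}\|\mathbf a(t)\|_2\},\qquad G=\|g\|_\infty,\qquad C=L^{n-1}/\bar\delta .$$

**Theorem 2.3:** Let $T_k$ be any finite subset of $T$ for which (A5) holds. Then

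$$\|\mathbf u\|_2\le C\|A_k\mathbf u\|_1\quad\text{for all }\mathbf u\in R^n,\qquad\text{and}\qquad\|\mathbf x^k\|_2\le nCG. \tag{4}$$

In particular, the relaxed scheme terminates if (A5) holds in every iteration.

**Proof:** Expansion along the unit rows gives $|\det A_k|=|\det D_k|>\bar\delta$. Hence we can write $\mathbf u=A_k^T\mathbf d$. By Cramer's rule, $d_i\det A_k$ is the determinant of $A_k$ with its $i$th row replaced by $\mathbf u^T$.

Hadamard's inequality bounds the absolute value of a determinant by the product of the Euclidean lengths of its rows. Thus $|d_i|\le C\|\mathbf u\|_2$, and

$$\|\mathbf u\|_2^2=\mathbf d^TA_k\mathbf u\le C\|\mathbf u\|_2\|A_k\mathbf u\|_1 .$$

This proves the first inequality. By (3), the entries of $A_k\mathbf x^k$ are zeros and the values $g(t)$, $t\in I_k$, which gives the second. The last claim follows from Theorem 2.1. □

## 3 Examples

The first example shows that boundedness cannot simply be deleted from Theorem 2.1, even when $(LSIP)$ is solvable.

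**Problem 3.1**

$$\min\ 0\quad\text{s.t.}\quad x_2-tx_1\ge0,\ \ t\in[0,1],\qquad x_1,x_2\ge0 .$$

Take $t_k=1-2^{-k}$ and $\mathbf x^k=2^{k+2}\delta\,(1,t_k)^T$. The residual $\phi_k(t)=2^{k+2}\delta\,(t_k-t)$ is nonnegative on $T_k$, so $\mathbf x^k$ solves $(LP_k)$. Since $\phi_k(t_{k+1})=-2\delta$, this run never ends.

The second example shows that bounded iterates are no longer enough if only the constraints in $E_k$ are carried over, that is, if $T_{k+1}=E_k\cup\{t_{k+1}\}$.

**Problem 3.2**

$$\min\ 0\quad\text{s.t.}\quad(1-2t)\,x\ge1-2t,\ \ t\in[0,1],\qquad x\ge0 .$$

Let $\delta<1$. For $T_k=\{0\}$, the point $x=2$ is optimal and has residual $-1$ at $t=1$. For $T_k=\{1\}$, the point $x=0$ is optimal and has residual $-1$ at $t=0$. In both cases the dual optimum is $\mu_k=0$, so $E_k$ is empty. The run can therefore alternate between these two states forever.

## 4 Explicit Algorithm

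The explicit algorithm of Ref. 2 is the scheme of Section 2 with the update $T_{k+1}=E_k\cup\{t_{k+1}\}$. Theorem 4.1 of Ref. 2 asserts its termination under (A2)–(A5) and boundedness of the iterates. Some later methods that discard constraints add a regularizing term to the objective (Refs. 8 and 9). Here the objective stays linear.

Inequality (2) is now guaranteed only for $l=k+1$. However, (A3)–(A5) turn this one separation into a fixed increase of the objective. The equality in (5) below is in substance the second identity of Theorem 2.2 of Ref. 2, and it is derived afresh. The use of a lower bound on the multipliers to force progress is familiar from the convergence proof of the Remez algorithm (Ref. 10, Chapter 3).

**Theorem 4.1:** Let $\delta>0$, and let Step 3 use any finite set $T_{k+1}\subset T$ containing $E_k\cup\{t_{k+1}\}$. If (A3)–(A5) hold in every iteration, then each new iterate satisfies

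$$\mathbf c^T\mathbf x^{k+1}-\mathbf c^T\mathbf x^k>\delta\bar\delta^{\,2}/L^n,$$

and the number of iterations is at most

$$1+\frac{2nG\|\mathbf c\|_2\,L^{2n-1}}{\delta\,\bar\delta^{\,3}} .$$

**Proof:** Put $\mathbf u=\mathbf x^{k+1}-\mathbf x^k$. The new cut gives

$$\delta<\phi_{k+1}(t_{k+1})-\phi_k(t_{k+1})=\mathbf a(t_{k+1})^T\mathbf u\le L\|\mathbf u\|_2 .$$

For $t\in E_k$, (3) gives $\mathbf a(t)^T\mathbf u=\phi_{k+1}(t)\ge0$. For $j\notin B_k$, we have $u_j=x_j^{k+1}\ge0$. These nonnegative numbers include all the entries of $A_k\mathbf u$. The definition of $\mathbf r^k$, together with (3), (A3), (A4), and (4), now yields

$$\mathbf c^T\mathbf u=\sum_{t\in E_k}\mu_k(t)\,\mathbf a(t)^T\mathbf u+\sum_{j\notin B_k}r_j^ku_j\ \ge\ \bar\delta\,\|A_k\mathbf u\|_1\ \ge\ \frac{\bar\delta}{C}\|\mathbf u\|_2\ >\ \frac{\delta\bar\delta^{\,2}}{L^n}. \tag{5}$$

By (4), all the values $\mathbf c^T\mathbf x^k$ lie in an interval of length $2nCG\|\mathbf c\|_2$. Dividing this length by the increase in (5) bounds the number of steps. □

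Theorem 4.1 covers both the relaxed scheme and the explicit algorithm, and it assumes neither boundedness nor (A2). For fixed $\bar\delta$, its bound is linear in $1/\delta$. Note, however, that $\bar\delta$ is a property of the run and may shrink with $\delta$.

## 5 Concluding Remarks

With bounded iterates, the relaxed scheme terminates because a bounded set in a finite-dimensional space cannot contain infinitely many residuals that are pairwise more than $\delta$ apart. This proves the main theorem of Ref. 2 without four of its five assumptions. When constraints are dropped, (A3)–(A5) give termination and an iteration bound through the single estimate (5). We have not determined whether each of these three assumptions is needed there.
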